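\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage{times}

\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Cl}{\mathbb{C}}
\newcommand{\lo}{\underline{\Box}}
\newcommand{\hi}{\overline{\Box}}
\newcommand{\sys}[1]{\mathbf{#1}^{\nabla\bullet}}
\newcommand{\bu}{{\bullet}}
\newcommand{\ci}{{\circ}}
\renewcommand{\phi}{\varphi}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Fitchean Ignorance and First-order Ignorance:\\ Completeness from Two Bounds on Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

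\begin{document}
\maketitle

\begin{abstract}
Fan has axiomatized the bimodal logic of Fitchean ignorance and first-order ignorance over six classes of neighborhood frames. We give a simpler proof that his six systems are sound and strongly complete. Knowledge is not definable in this language over arbitrary models, but it has a definable lower bound and a definable upper bound. We show that every neighborhood function on maximal consistent sets that lies between the two bounds satisfies the truth lemma. Hence one truth lemma serves all six systems, and in the monotone cases the closure properties of the canonical frame hold by definition. The proof shows that one of the monotonicity axioms is redundant. Moreover, the lower bound defines knowledge over models with the property $(d)$, which refutes a conjecture in Fan's preprint. We also give short proofs of his results on expressivity, frame definability, and public announcements over monotone models.
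\end{abstract}

\section{Introduction}

There is more than one way to be ignorant. In the classification of Fine~\cite{Fine}, an agent has \emph{first-order ignorance} whether $\phi$, written $\nabla\phi$, when she knows neither $\phi$ nor $\neg\phi$. She has \emph{Fitchean ignorance} of $\phi$, written $\bu\phi$, when $\phi$ is a truth that she does not know. Two further forms in that classification, Rumsfeld ignorance and second-order ignorance, are then expressed by $\bu\nabla\phi$ and $\nabla\nabla\phi$. Under the names of contingency and accident, the two operators have been studied separately~\cite{Humberstone,Kuhn,Marcos} and together~\cite{FanBimodal} on Kripke models.

Fan~\cite{Fan} studies them together on neighborhood models.\footnote{The statements and proofs that we attribute to~\cite{Fan} are those of the preprint of September 2023. We have not compared them with the text of the journal version.} His central result, and our main concern, is that six proof systems are sound and strongly complete for, respectively, all frames, the frames closed under complements, the frames containing the unit, the monotone frames, the quasi-filters and the filters. His proof uses three canonical neighborhood functions, each with its own truth lemma. The function for the three monotone systems follows~\cite{FanFamily} in adapting a device of Kuhn~\cite{Kuhn}: a formula $\phi$ counts as known if a certain condition holds of $\phi\vee\psi$ for \emph{every} $\psi$. This function is shown to be well defined, and its truth lemma goes through four cases according to how the condition fails for $\phi$ and for $\neg\phi$. The function is then supplemented, and the supplementation is shown to be canonical again and to retain the other frame properties.

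We avoid having to decide which formulas count as known. Write $\Box$ for knowledge, $\Delta$ for $\neg\nabla$ and $\circ$ for $\neg\bullet$. In every model,
\[
(\phi\land\ci\phi)\vee(\Delta\phi\land\bu\neg\phi)
\quad\Longrightarrow\quad \Box\phi
\quad\Longrightarrow\quad \Delta\phi\land\ci\phi .
\]
It turns out that these two implications are all that the truth lemma requires (Lemma~\ref{lem.truth}). So for a monotone system we take the sets demanded by the lower bound and close them under the frame conditions. The only thing left to check is that the upper bound is not exceeded, and this is one calculation for all three systems. Kuhn's device, the separate truth lemmas and the transfer of properties to a supplementation all drop out, as does Fan's axiom M1.

Several ingredients come from earlier work. The upper bound is the condition that defines Fan's canonical function for the minimal system, and we keep that function for the three non-monotone systems. The second disjunct of the lower bound can be read off the Kripke validity $\bu\psi\to(\Box\phi\lra\Delta\phi\land\ci(\neg\psi\to\phi))$ of~\cite{FanBimodal} by putting $\psi=\neg\phi$. Allowing a range of canonical models, and closing the smallest one under supersets, are techniques from Chellas~\cite{Chellas}. There the freedom of choice concerns only undefinable sets, whereas here it extends to definable ones. General methods for operators defined from $\Box$ have recently been given by Ding and Yang~\cite{DingYang} and by Yago~\cite{Yago}. Their completeness methods concern a single primitive operator interpreted on relational models, and we do not use them.

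The paper proceeds as follows. Sec.~\ref{sec.syntax} fixes the languages and introduces the bounds. Sec.~\ref{sec.exp} and Sec.~\ref{sec.def} recover the results of~\cite{Fan} on expressivity and frame definability from a few two-point frames, and settle the case of $(d)$-models left open there. Sec.~\ref{sec.ax} proves the main theorem; it depends only on Sec.~\ref{sec.syntax}. Sec.~\ref{sec.upd} treats public announcements, and Sec.~\ref{sec.con} concludes.

\section{Syntax and Neighborhood Semantics}\label{sec.syntax}

\begin{definition}[Languages]
Over a nonempty set of propositional variables, the formulas of $\La(\nabla,\bullet)$ are given by
\[
\phi::=p\mid\neg\phi\mid\phi\land\phi\mid\nabla\phi\mid\bu\phi .
\]
The languages $\La(\nabla)$, $\La(\bullet)$ and $\La(\Box)$ have the indicated operator as their only modality. We write $\Delta\phi$ for $\neg\nabla\phi$ and $\ci\phi$ for $\neg\bu\phi$.
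\end{definition}

\begin{definition}[Neighborhood structures and properties]
A \emph{frame} $\lr{S,N}$ consists of a nonempty set $S$ and a function $N:S\to\mathcal{P}(\mathcal{P}(S))$. A \emph{model} $\M=\lr{S,N,V}$ adds a valuation. A frame or model has one of the following properties if the condition holds for all $s\in S$ and $X,Y\subseteq S$.
\[
\begin{array}{ll}
(n) & S\in N(s)\\
(r) & \bigcap N(s)\in N(s)\\
(i) & X,Y\in N(s)\Rightarrow X\cap Y\in N(s)\\
(s) & X\in N(s)\text{ and }X\subseteq Y\Rightarrow Y\in N(s)\\
(c) & X\in N(s)\Rightarrow S\setminus X\in N(s)\\
(d) & X\in N(s)\Rightarrow S\setminus X\notin N(s)\\
(t) & X\in N(s)\Rightarrow s\in X\\
(b) & s\in X\Rightarrow\{u\mid S\setminus X\notin N(u)\}\in N(s)\\
(4) & X\in N(s)\Rightarrow\{u\mid X\in N(u)\}\in N(s)\\
(5) & X\notin N(s)\Rightarrow\{u\mid X\notin N(u)\}\in N(s)
\end{array}
\]
\emph{Monotone} means $(s)$, \emph{quasi-filter} means $(s)$ and $(i)$, and \emph{filter} means $(s)$, $(i)$ and $(n)$. The class of all models is $\Cl_{\mathrm{all}}$, and the class of $(x)$-models is $\Cl_x$.
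\end{definition}

\begin{definition}[Semantics]
Let $\phi^\M=\{s\mid\M,s\vDash\phi\}$. Variables and Boolean connectives are interpreted as usual, and
\[
\begin{array}{lll}
\M,s\vDash\Box\phi&\iff&\phi^\M\in N(s),\\
\M,s\vDash\nabla\phi&\iff&\phi^\M\notin N(s)\text{ and }S\setminus\phi^\M\notin N(s),\\
\M,s\vDash\bu\phi&\iff&s\in\phi^\M\text{ and }\phi^\M\notin N(s).
\end{array}
\]
\end{definition}

\begin{definition}[The bounds]
In $\La(\nabla,\bullet)$, put
\[
\lo\phi:=(\phi\land\ci\phi)\vee(\Delta\phi\land\bu\neg\phi),
\qquad
\hi\phi:=\Delta\phi\land\ci\phi .
\]
\end{definition}

The lower bound records the two ways in which knowledge of $\phi$ can be detected. Either $\phi$ is true and is not an unknown truth, or one of $\phi$ and $\neg\phi$ is known and $\neg\phi$ is an unknown truth.

\begin{proposition}\label{prop.bounds}
$\lo\phi\to\Box\phi$ and $\Box\phi\to\hi\phi$ are valid on all models, and $\Box\phi\lra\lo\phi$ is valid on $(d)$-models.
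\end{proposition}

\begin{proof}
The two implications are immediate from the truth conditions. Suppose that $\Box\phi$ holds at a state of a $(d)$-model. Then $\Delta\phi$ and $\ci\phi$ hold there, and $\Box\neg\phi$ fails by $(d)$. If $\phi$ is true, we have the first disjunct of $\lo\phi$. If $\phi$ is false, then $\bu\neg\phi$ holds, and we have the second.
\end{proof}

\section{Expressivity}\label{sec.exp}

A language is \emph{at least as expressive} as another over a class of models if every formula of the second is equivalent over that class to a formula of the first. The terms \emph{equally expressive}, \emph{less expressive} and \emph{incomparable} are understood accordingly. Over any class, $\La(\Box)$ is at least as expressive as $\La(\nabla,\bullet)$.

Call a frame \emph{decided} if each $N(u)$ contains at least one of $X$ and $S\setminus X$, for every $X\subseteq S$. Say that frames $\lr{S,N}$ and $\lr{S,N'}$ \emph{agree on truths} if $X\in N(u)\iff X\in N'(u)$ whenever $u\in X$.

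\begin{lemma}\label{lem.inv}
Give two frames on the same domain the same valuation. Then truth sets coincide for $\La(\nabla)$ if both frames are decided, for $\La(\bullet)$ if they agree on truths, and for $\La(\nabla,\bullet)$ if both conditions hold.
\end{lemma}

\begin{proof}
By induction on formulas. On a decided frame $\nabla\phi$ is false everywhere, and the clause for $\bullet$ at $u$ consults only sets containing $u$.
\end{proof}

Let $S=\{0,1\}$, $A=\{\{0\},S\}$ and $B=\{\{1\},S\}$. We use the following frames on $S$.
\[
\begin{array}{c|c|c|c|l}
 &N(0)&N(1)&\text{decided}&\text{properties include}\\\hline
\F_1&A&B&\text{yes}&n,r,i,s,d,t,b,4,5\\
\F_2&B&A&\text{yes}&n,r,i,s,d,b\\
\F_3&B&B&\text{yes}&n,r,i,s,d,4,5\\
\F_4&\{S\}&\{S\}&\text{no}&n,r,i,s,d,b\\
\F_5&\mathcal{P}(S)&\mathcal{P}(S)&\text{yes}&n,r,i,s,c,b,4,5\\
\F_6&\{\{0\}\}&B\cup\{\emptyset\}&\text{no}&4,5\\
\F_7&\{\{0\},\emptyset\}&B&\text{yes}&4,5
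\end{array}
\]
The frames $\F_1,\dots,\F_4$ come from Kripke frames: the identity, the swap, the constant map to $1$, and the universal relation. Their listed properties are the familiar ones. In $\F_5$ every set is a neighborhood. In $\F_6$ and $\F_7$ the families $N(0)$ and $N(1)$ partition $\mathcal{P}(S)$, so the set that $(4)$ or $(5)$ requires to be in $N(u)$ is $\{u\}$, which is there.

\begin{theorem}\label{thm.exp}\leavevmode
\begin{enumerate}
\item Over $\Cl_c$ and over $\Cl_t$, the four languages are equally expressive.
\item Over $\Cl_{\mathrm{all}}$ and over $\Cl_x$ for $x\in\{n,r,i,s,d,b,4,5\}$, the languages $\La(\nabla)$ and $\La(\bullet)$ are incomparable, so each is less expressive than $\La(\nabla,\bullet)$.
\item Over $\Cl_{\mathrm{all}}$ and over $\Cl_x$ for $x\in\{n,r,i,s,b,4,5\}$, $\La(\nabla,\bullet)$ is less expressive than $\La(\Box)$.
\item Over $\Cl_d$, $\La(\nabla,\bullet)$ and $\La(\Box)$ are equally expressive.
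\end{enumerate}
\end{theorem}

\begin{proof}
(1) Under $(c)$ or $(t)$, $u\in X\notin N(u)$ implies $S\setminus X\notin N(u)$. Hence $\bu\phi\lra\phi\land\nabla\phi$ and $\nabla\phi\lra\bu\phi\vee\bu\neg\phi$ are valid. Also, $\Box\phi$ is equivalent to $\Delta\phi$ under $(c)$ and to $\phi\land\ci\phi$ under $(t)$.

(2) Let $V(p)=\{0\}$, evaluate at $0$, and apply Lemma~\ref{lem.inv}. The formula $\bu p$ separates the decided frame $\F_1$ from the decided frames $\F_2$ and $\F_3$. In the other direction, $\F_2$ and $\F_4$ agree on truths but are separated by $\nabla p$, and $\F_6$ and $\F_7$ agree on truths but are separated by $\nabla\top$.

(3) $\F_1$ and $\F_5$ are decided and agree on truths, but $\Box\bot$ separates them.

(4) Replace $\Box$ by $\lo$ throughout, using Prop.~\ref{prop.bounds}.
\end{proof}

Items 1--3 are due to Fan~\cite{Fan}, who conjectures that item 3 extends to $\Cl_d$. Item 4 shows that it does not.\footnote{Serial Kripke models give rise to $(d)$-models, so $\lo$ defines $\Box$ on them too. This corrects Prop.~7 in the arXiv version of~\cite{FanBimodal}, whose induction does not check the case of $\nabla$ at the second state.}

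\section{Frame Definability}\label{sec.def}

A property is \emph{definable} if some set of formulas is valid on exactly the frames that have it. The next result is also from~\cite{Fan}.

\begin{theorem}
Of the ten properties, $(n)$ alone is definable in $\La(\nabla,\bullet)$.
\end{theorem}

\begin{proof}
The formula $\ci\top$ is true at $s$ iff $S\in N(s)$, so it defines $(n)$. By Lemma~\ref{lem.inv}, two decided frames that agree on truths validate the same formulas. Three such pairs cover the remaining properties.
\begin{itemize}
\item $\F_1$ and $\F_5$ differ on $(c)$, $(d)$ and $(t)$.
\item Add $\{0\}$ to $N(1)$ in $\F_1$. Then $(r)$, $(i)$ and $(b)$ fail at $1$, because each would put $\emptyset$ in $N(1)$; for $(b)$, take $X=\{1\}$.
\item Add $\emptyset$ to $N(0)$ and $\{0\}$ to $N(1)$ in $\F_3$. Then $(s)$, $(4)$ and $(5)$ fail at $0$, because each would put $\{0\}$ in $N(0)$; take $X=\emptyset$ for $(s)$ and $(4)$, and $X=\{0\}$ for $(5)$.\qedhere
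\end{itemize}
\end{proof}

\section{Axiomatizations}\label{sec.ax}

\subsection{Proof systems and Soundness}

\begin{definition}[\cite{Fan}]
The system $\sys{E}$ has all instances of tautologies (TAUT), modus ponens (MP), the rules RE$\nabla$ and RE$\bullet$ that infer $\nabla\phi\lra\nabla\psi$ and $\bu\phi\lra\bu\psi$ from $\phi\lra\psi$, and the axioms E1--E3 below. The other axioms are used in its extensions.
\[
\begin{array}{ll}
\text{E1}&\nabla\phi\lra\nabla\neg\phi\\
\text{E2}&\bu\phi\to\phi\\
\text{E3}&\nabla\phi\to\bu\phi\vee\bu\neg\phi\\[3pt]
\text{E4}&\bu\phi\to\nabla\phi\\[3pt]
\text{M1}&\nabla(\phi\vee\psi)\land\nabla(\neg\phi\vee\chi)\to\nabla\phi\\
\text{M2}&\bu(\phi\vee\psi)\land\bu(\neg\phi\vee\chi)\to\nabla\phi\\
\text{M3}&\bu(\phi\vee\psi)\land\nabla(\neg\phi\vee\chi)\to\nabla\phi\\
\text{M4}&\ci\phi\land\phi\to\Delta(\phi\vee\psi)\land\ci(\phi\vee\psi)\\[3pt]
\text{R1}&\Delta\phi\land\Delta\psi\to\Delta(\phi\land\psi)\\
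\text{R2}&\ci\phi\land\ci\psi\to\ci(\phi\land\psi)
\end{array}
\]
\end{definition}

We write RE for replacement of provable equivalents, which the two rules provide. Here is the main theorem.

\begin{theorem}[Fan~\cite{Fan}]\label{thm.main}
Each system below is sound and strongly complete with respect to the class next to it.
\[
\begin{array}{lll}
\sys{E}& &\text{all frames}\\
\sys{E}_c&=\sys{E}+\text{E4}&(c)\text{-frames}\\
\sys{EN}&=\sys{E}+\ci\top&(n)\text{-frames}\\
\sys{M}&=\sys{E}+\text{M1}+\text{M2}+\text{M3}+\text{M4}&\text{monotone frames}\\
\sys{R}&=\sys{M}+\text{R1}+\text{R2}&\text{quasi-filters}\\
\sys{K}&=\sys{R}+\ci\top&\text{filters}
\end{array}
\]
\end{theorem}

\begin{proof}[Proof of soundness]
The rules, E1 and E2 are immediate. For E3, if neither $\phi$ nor $\neg\phi$ is known, then whichever of them is true is an unknown truth. E4 follows from $(c)$, and $\ci\top$ from $(n)$.

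Assume $(s)$. The antecedent of each of M1--M3 implies that some superset of $\phi^\M$ and some superset of its complement lie outside $N(s)$, so $\nabla\phi$ holds. The antecedent of M4 gives $\Box\phi$, hence $\Box(\phi\vee\psi)$, hence the consequent.

Assume also $(i)$. Under the antecedent of R1, either $\Box\phi$ and $\Box\psi$ both hold, which gives $\Box(\phi\land\psi)$, or one of $\Box\neg\phi$ and $\Box\neg\psi$ holds, which gives $\Box\neg(\phi\land\psi)$. Under the antecedent of R2, if $\phi\land\psi$ is true, then $\Box\phi$ and $\Box\psi$ hold, and so does $\Box(\phi\land\psi)$.
\end{proof}

\subsection{Completeness}

Let $\Lambda$ be an axiomatic extension of $\sys{E}$. Let $S$ be the set of its maximal consistent sets, $|\phi|=\{s\in S\mid\phi\in s\}$, and $V(p)=|p|$. By Lindenbaum's lemma, every consistent set is contained in a member of $S$, and $|\phi|\subseteq|\psi|$ iff $\vdash\phi\to\psi$.

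\begin{lemma}[Truth lemma]\label{lem.truth}
Let $N$ be any neighborhood function on $S$ such that, for all $s$ and $\phi$,
\begin{equation}\tag{$*$}\label{eq.star}
\lo\phi\in s\quad\Longrightarrow\quad|\phi|\in N(s)\quad\Longrightarrow\quad\hi\phi\in s .
\end{equation}
Then $\phi^\M=|\phi|$ for all $\phi$, where $\M=\lr{S,N,V}$.
\end{lemma}

\begin{proof}
We use induction on formulas. For the two modal steps, assume $\phi^\M=|\phi|$.

\emph{Case $\bu\phi$.} If $\phi\notin s$, then $\bu\phi$ is false at $s$, and $\bu\phi\notin s$ by E2. If $\phi\in s$, then \eqref{eq.star} gives $\ci\phi\in s\iff|\phi|\in N(s)$, as required.

\emph{Case $\nabla\phi$.} If $|\phi|$ or $|\neg\phi|$ is in $N(s)$, then $\Delta\phi\in s$ by \eqref{eq.star} and E1. Conversely, let $\Delta\phi\in s$. By E1 and RE we may interchange $\phi$ and $\neg\phi$, so assume $\phi\in s$. If $\ci\phi\in s$, then $\lo\phi\in s$. Otherwise $\Delta\neg\phi\land\bu\neg\neg\phi\in s$, so $\lo\neg\phi\in s$. By \eqref{eq.star}, one of $|\phi|$ and $|\neg\phi|$ is in $N(s)$.
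\end{proof}

It remains to find, for each system, a function that satisfies \eqref{eq.star} and has the frame properties. There is room for such a function because of the following two derivations.

\begin{lemma}\label{lem.der}
(a) $\lo\phi\to\hi\phi$ is provable in $\sys{E}$. (b) $\lo\phi\to\hi(\phi\vee\psi)$ is provable in $\sys{E}+\text{M2}+\text{M3}+\text{M4}$.
\end{lemma}

\begin{proof}
(a) Given $\phi\land\ci\phi$, E2 excludes $\bu\neg\phi$, so E3 gives $\Delta\phi$. Given $\Delta\phi\land\bu\neg\phi$, E2 gives $\neg\phi$ and then $\ci\phi$.

(b) For the disjunct $\phi\land\ci\phi$, this is M4. For the disjunct $\Delta\phi\land\bu\neg\phi$, put $\neg\phi,\bot,\psi$ for $\phi,\psi,\chi$ in M3 and M2. By RE and E1, the results are
\[
\bu\neg\phi\land\nabla(\phi\vee\psi)\to\nabla\phi
\qquad\text{and}\qquad
\bu\neg\phi\land\bu(\phi\vee\psi)\to\nabla\phi .
\]
So $\Delta\phi\land\bu\neg\phi$ implies both $\Delta(\phi\vee\psi)$ and $\ci(\phi\vee\psi)$.
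\end{proof}

\begin{proof}[Proof of completeness in Thm.~\ref{thm.main}]
\emph{The systems $\sys{E}$, $\sys{E}_c$ and $\sys{EN}$.} Put
\[
N(s)=\{|\phi|\mid\hi\phi\in s\}.
\]
The first implication of \eqref{eq.star} holds by Lemma~\ref{lem.der}(a), and the second by RE. In $\sys{E}_c$, E4 makes $\hi\phi$ equivalent to $\Delta\phi$, so E1 gives $(c)$.

\emph{The systems $\sys{M}$, $\sys{R}$ and $\sys{K}$.} Put
\[
N(s)=\{X\subseteq S\mid |\phi_1|\cap\dots\cap|\phi_k|\subseteq X\text{ for some }\lo\phi_1,\dots,\lo\phi_k\in s\},
\]
where $k=1$ for $\sys{M}$, and $k$ ranges over the positive integers for $\sys{R}$ and $\sys{K}$. By definition, $N$ has $(s)$, has $(i)$ in the last two cases, and satisfies the first implication of \eqref{eq.star}. For the second, let $|\psi|\in N(s)$ be witnessed by $\phi_1,\dots,\phi_k$. Then $\vdash\phi_1\land\dots\land\phi_k\to\psi$, so
\[
\vdash\psi\lra(\phi_1\vee\psi)\land\dots\land(\phi_k\vee\psi).
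\]
Each $\hi(\phi_j\vee\psi)$ is in $s$ by Lemma~\ref{lem.der}(b). If $k>1$, then R1 and R2 are available, and they give $\vdash\hi\alpha\land\hi\beta\to\hi(\alpha\land\beta)$. Hence $\hi\psi\in s$ by RE.

Finally, in $\sys{EN}$ and $\sys{K}$ the axiom $\ci\top$ gives $\lo\top\in s$, so $S\in N(s)$ by \eqref{eq.star}. Thus in all six cases $\lr{S,N}$ lies in the required class, and by Lemma~\ref{lem.truth} every consistent set is satisfied in a model based on it.
\end{proof}

\begin{corollary}
M1 is derivable from the other axioms and rules of $\sys{M}$.
\end{corollary}

\begin{proof}
M1 is valid on monotone frames, and the completeness proof did not use it.
\end{proof}

The corresponding redundancy over Kripke frames was noticed in~\cite{FanBimodal}. With several agents, the proof of Thm.~\ref{thm.main} applies unchanged, with one function $N$ for each agent.

\section{Updating neighborhood models}\label{sec.upd}

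In this section all models are monotone. For nonempty $X\subseteq S$, the \emph{intersection submodel} $\M^{\cap X}$ of~\cite{MaSano} has domain $X$, the restricted valuation, and $N^{\cap X}(s)=\{P\cap X\mid P\in N(s)\}$. For $s\in X$ and $Y\subseteq X$ we have
\begin{equation}\tag{$\dagger$}\label{eq.int}
Y\in N^{\cap X}(s)\iff(S\setminus X)\cup Y\in N(s),
\end{equation}
since $(S\setminus X)\cup Y$ is the largest set whose intersection with $X$ is $Y$. In particular, $\M^{\cap X}$ is monotone. We add formulas $[\psi]\phi$ to the languages, with
\[
\M,s\vDash[\psi]\phi\iff\M,s\vDash\psi\text{ implies }\M^{\cap\psi^\M},s\vDash\phi .
\]
Formulas without announcements are called \emph{static}. The reduction axioms of~\cite{Fan} are these.
\[
\begin{array}{ll}
\text{AP}&[\psi]p\lra(\psi\to p)\\
\text{AN}&[\psi]\neg\phi\lra(\psi\to\neg[\psi]\phi)\\
\text{AC}&[\psi](\phi\land\chi)\lra[\psi]\phi\land[\psi]\chi\\
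\text{AA}&[\psi][\chi]\phi\lra[\psi\land[\psi]\chi]\phi\\
\text{A}\nabla&[\psi]\nabla\phi\lra(\psi\to\nabla[\psi]\phi\land\nabla[\psi]\neg\phi)\\
\text{A}\bullet&[\psi]\bu\phi\lra(\psi\to\bu[\psi]\phi)
\end{array}
\]
By a \emph{system} for $\La(\nabla)$, $\La(\bullet)$ or $\La(\nabla,\bullet)$ we mean a collection of axiom schemas and schematic rules that includes TAUT, MP and the RE rules for its modalities. When announcements are added, the schemas and rules range over the enlarged language. We take this to be the convention implicit in~\cite{Fan}.

\begin{theorem}[Fan~\cite{Fan}]\label{thm.dyn}
Let $\Lambda$ be such a system, sound and strongly complete for monotone frames. Then $\Lambda$ together with AP, AN, AC, AA and the reduction axioms for its modalities is sound and strongly complete for monotone frames in the enlarged language.
\end{theorem}

\begin{proof}
We first check that the reduction axioms are valid. AP, AN and AC are immediate, and AA holds because $(\M^{\cap X})^{\cap Y}=\M^{\cap Y}$ for $\emptyset\neq Y\subseteq X$. For the other two we may assume $s\in X=\psi^\M$. Put $P=([\psi]\phi)^\M$ and $Q=([\psi]\neg\phi)^\M$. By \eqref{eq.int}, $\Box\phi$ holds at $s$ in $\M^{\cap X}$ iff $P\in N(s)$, and $\Box\neg\phi$ holds there iff $Q\in N(s)$. This gives A$\bullet$. It also gives A$\nabla$: since $S\setminus P\subseteq Q$ and $S\setminus Q\subseteq P$, if $P$ and $Q$ lie outside $N(s)$, then so do their complements.

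Call a formula \emph{reducible} if TAUT, MP, RE and the reduction axioms prove it equivalent to a static one. Reducible formulas are closed under the static connectives. We show by induction on $\phi$ that $\phi$ is reducible and that $[\psi]\phi$ is reducible for every reducible $\psi$. If $\phi$ is a variable or has a static main connective, use the matching reduction axiom, together with AN in the case of $\nabla$. If $\phi=[\chi]\theta$, the induction hypothesis for $\chi$ makes $\chi$ and $\psi\land[\psi]\chi$ reducible. The hypothesis for $\theta$ then makes $[\chi]\theta$ and $[\psi\land[\psi]\chi]\theta$ reducible, and AA applies.

So every formula has a static equivalent, both provably and semantically. In an instance of a schema or rule of $\Lambda$, we may replace the substituted formulas by their static equivalents without changing truth sets. Hence the axioms of $\Lambda$ remain valid. Its rules still preserve validity, because valid static premises are theorems of $\Lambda$. For strong completeness, replace the premises and the conclusion of a consequence by their static equivalents, and use the strong completeness of $\Lambda$.
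\end{proof}

A formula $\phi$ is \emph{successful} if $[\phi]\phi$ is valid. Fan~\cite{Fan} shows, one formula at a time, that the conjunctions and the disjunctions of $p$, $\neg p$, $\ci p$ and $\Delta p$ are successful. The usual argument by preservation under submodels (see~\cite{DEL}) handles all of them at once, and permits mixed connectives and several variables.

\begin{proposition}
Every formula $\phi$ built with $\land$ and $\vee$ from formulas of the forms $p$, $\neg p$, $\ci p$ and $\Delta p$ is successful over monotone models.
\end{proposition}

\begin{proof}
Since $\ci p$ is equivalent to $\neg p\vee\Box p$ and $\Delta p$ to $\Box p\vee\Box\neg p$, we may regard $\phi$ as built with $\land$ and $\vee$ from literals $\ell$ and formulas $\Box\ell$. Each of these, if true at $s\in X$, remains true at $s$ in $\M^{\cap X}$, because the new truth set of $\ell$ is $\ell^\M\cap X$. So the same holds for $\phi$. Now take $X=\phi^\M$.
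\end{proof}

By Thms.~\ref{thm.main} and~\ref{thm.dyn}, each such $[\phi]\phi$ is provable in $\sys{M}$ with the reduction axioms. The reduction uses A$\nabla$ only if $\nabla$ occurs in $\phi$, and A$\bullet$ only if $\bullet$ does.

\section{Conclusion and Future work}\label{sec.con}

We derived Fan's six completeness theorems from one truth lemma, which holds for every neighborhood function between two definable bounds on knowledge. The argument showed that M1 is redundant and that knowledge is definable from the two forms of ignorance over $(d)$-models. We also gave short proofs of the accompanying results on expressivity, frame definability and announcements.

The frame conditions of Thm.~\ref{thm.main} constrain each $N(s)$ separately, which is why a closure at each state is enough. The conditions $(b)$, $(4)$ and $(5)$ relate the neighborhoods of different states. We leave open whether a suitable choice of $N$ between the two bounds gives equally short axiomatizations for them.

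\end{document}
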